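\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[algo2e,vlined,ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Orc}{\mathsf{O}}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\base}{\mathsf{BASE}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\one}{\mathbb{I}}
\newcommand{\hl}{\widehat{\lambda}}
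\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Near-Optimal High-Probability Regret for\\ Adversarial Linear Contextual Bandits with Approximation Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for linear contextual bandits with i.i.d.\ action sets and adversarial losses whose regret is $\tO(d\sqrt T)$ with high probability, against an adaptive adversary, and simultaneously over all policies. Here $d$ is the dimension and $T$ the horizon. The algorithm knows nothing about the distribution of the action sets and has no simulator. It accesses each set only during its own round, through a linear optimization oracle that may be approximate, in which case regret is measured against the benchmark that the oracle guarantees. This strengthens the theorem of \citet{vanerven}, which gives $\tO(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$ for $K$ actions, in expectation, against an oblivious adversary, and with an exact oracle. Our dependence on $d$ and $T$ is optimal up to logarithms. For packing problems with random constraints, the algorithm retains the full ratio of any offline approximation algorithm. The proof is a reduction to a full-information game with sub-Gaussian observation noise on a fixed action set.
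\end{abstract}

\section{Introduction}

In an adversarial linear contextual bandit, a learner is shown a set $\cA_t\subset\R^d$ in each of $T$ rounds. It picks $a_t\in\cA_t$ and sees only a noisy value of its own loss $\ip{a_t,\theta_t}$. The sets, also called contexts, are independent draws from an unknown distribution $\cD$, and the vectors $\theta_t$ are chosen by an adversary. The learner is compared with the best policy, that is, the best rule for picking an action from a set.

\citet{neu} treated a known distribution. With a simulator that supplies free samples from $\cD$, \citet{dai} reach the optimal rate. Without one, \citet{liu23} obtain $\tO(d\sqrt T)$ in time exponential in $d$, and $\tO(d^2\sqrt T)$ in time polynomial in the number $K$ of actions. \citet{schneider} settle the case in which all actions are standard basis vectors. \citet{vanerven} removed $K$ from the running time: given an exact linear optimization oracle, their reduction to misspecified linear bandits has regret $\tO(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$. \citet{liu26} have since carried that reduction over to linear MDPs, with a larger power of $d$.

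Besides its dependence on $d$, the theorem of \citet{vanerven} has two restrictions. First, it bounds an expectation for a loss sequence and a comparator that are fixed in advance. If the losses react to the learner, the best policy is random, and such a bound does not control the regret against it. Guarantees of the stronger kind are known for a \emph{fixed} action set. For example, \citet{zimmert} prove the rate $\tO(d\sqrt T)$, and $\tO(d^2\sqrt T)$ in polynomial time, improving on \citet{lee}; \citet{bacchiocchi} give an efficient optimal algorithm for $m$-sets. Second, the oracle must be exact, which rules out NP-hard problems. The black-box methods of \citet{kakade}, \citet{garber} and \citet{hazan} accept approximation oracles, but they too concern a fixed set, and their bandit regret grows as $T^{2/3}$.

\begin{table}[t]
\centering\small
\caption{Adversarial linear contextual bandits with general action sets. Logarithms in $d$, $T$ and the confidence level are omitted.}
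\label{tab}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & Regret & Guarantee & Computation & Simulator\\\hline
\citet{dai} & $\min\{d\sqrt T,\sqrt{dT\log K}\}$ & expectation & $\poly(d,K,T)$ & yes\\\hline
\citet{liu23} & $d\sqrt T$ & expectation & $K\cdot T^{\Omega(d)}$ & no\\\hline
\citet{liu23} & $d^2\sqrt T$ & expectation & $\poly(d,K,T)$ & no\\\hline
\citet{vanerven} & $\min\{d^2\sqrt T,\sqrt{d^3T\log K}\}$ & expectation & $\poly(d,T)$, & no\\
 & & & exact oracle & \\\hline
Theorem~\ref{thm:main} & $d\sqrt T$ & high probability, & $\poly(d,T)$, & no\\
 & & adaptive adversary & approximate oracle & \\\hline
\end{tabular}
\end{table}

We remove both restrictions, and do so at the rate $\tO(d\sqrt T)$ (Table~\ref{tab}). This rate is optimal already for a fixed action set and an oblivious adversary \citep{dani}. Taking expectations with an exact oracle gives the bound sought in the first open question of \citet{vanerven}. We do not obtain the finer rate $\sqrt{dT\log K}$ for small $K$, and the polynomial in our running time has a very large degree.

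The proof has three parts.

\emph{A reduction without uniform convergence.} Following \citet{neu}, we attach a virtual learner to every context and invert the design matrix by a randomized Neumann series. As in \citet{schneider}, we freeze policies while they are evaluated, and we cover the waiting time by rotating copies \citep{weinberger}. Our design is sequential, in the manner of \citet{zanette} and \citet{zhang}. The new element is a hierarchy of time scales. Each context is served at the fastest scale that covers it, and the inversion uses contexts that arrive \emph{after} the losses have been chosen.

\emph{A bonus that holds for all comparators at once.} Affine bonuses against estimation error go back to \citet{lee} and \citet{zimmert}. An oracle does not tell us which action is estimated worst, so we test our bonus only on Gaussian probes. A comparison argument shows that these tests control the accumulated noise uniformly.

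\emph{A local-norm learner for approximation oracles.} We use the familiar alternative between decomposing a point and separating it \citep{carr,kakade,hazan,liu26}, but apply it jointly to a mean and a matrix of correlations with a Gaussian vector. Separation then improves a dual certificate. Gaussian potentials \citep{abernethy}, perturbations with data-dependent covariance \citep{wei} and random playout \citep{rakhlin} are the closest earlier devices.

Appendix~\ref{app:comparison} compares the two reductions in more detail.

\section{Problem Description and Main Results}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_C=(z^\top Cz)^{1/2}$. The vector $g$ is standard Gaussian in $\R^d$, and $\bar g=(1,g)\in\R^{d+1}$. A random vector $\xi$ is \emph{$D$-sub-Gaussian} if $\E e^{\ip{z,\xi}}\le e^{\|z\|_D^2/2}$ for all $z$. For a confidence level $\delta\in(0,1)$, put
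\[
Q=10dT/\delta,\qquad \beta=Q^{-8},\qquad \epsilon=Q^{-30},\qquad \iota=\lceil c_0\log Q\rceil,
\]
where $c_0$ is a large absolute constant. The symbol $\tO$ hides fixed powers of $\iota$. We assume $T\ge\iota^{10}$, since otherwise the trivial regret bound $2T$ suffices. A quantity is \emph{negligible} if it is at most $Q^{O(1)}e^{-\iota/2}$, with an exponent that does not depend on $c_0$. We choose $c_0$ last, so negligible terms are below any power of $1/Q$ that we need. Every centered Gaussian vector $z$ satisfies
\begin{equation}\label{eq:gauss}
\PP\big(\|z\|>\iota\,(\E\|z\|^2)^{1/2}\big)\le e^{-\iota}.
\end{equation}
Running time counts real arithmetic operations, uniform and Gaussian draws, and oracle calls. All maps are assumed measurable.

\subsection{Linear Contextual Bandits}

In round $t$ the adversary picks $\theta_t$ as a function of the entire past, including the learner's past random bits. A set $\cA_t\sim\cD$ is then drawn independently. The learner plays $a_t\in\cA_t$ and observes $\ell_t\in[-1,1]$ with conditional mean $\ip{a_t,\theta_t}$. The sets in the support of $\cD$ are compact subsets of the unit ball, every action $a$ in them satisfies $|\ip{a,\theta_t}|\le1$, and $\|\theta_t\|\le d$. This contains the setting of \citet{vanerven}. Our oracle is the improper oracle of \citet{hazan}, with queries of arbitrary sign.

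\begin{assumption}[Approximation oracle]\label{ass}
Every set $\cA$ in the support of $\cD$ has a nonempty benchmark set $\cB(\cA)\subset\R^d$, which need not be known, and a map $\Orc_\cA:\R^d\to\cA$ with
\[
\ip{\Orc_\cA(\phi),\phi}\le\ip{u,\phi}\qquad\text{for all }\phi\in\R^d,\ u\in\cB(\cA).
\]
In round $t$ the learner may query $\Orc_{\cA_t}$.
\end{assumption}

By separation, $\cB(\cA)\subseteq\conv(\cA)$. An exact oracle is the case of equality. Let $\Pi$ be the set of policies with $\pi(\cA)\in\cB(\cA)$, let $\Psi(\pi)=\E_{\cA\sim\cD}[\pi(\cA)]$, and define the random variable
\[
\Reg=\sum_{t=1}^T\ip{a_t,\theta_t}-\inf_{\pi\in\Pi}\sum_{t=1}^T\ip{\Psi(\pi),\theta_t}.
\]
The comparator is thus selected after the losses are known. Every fixed $\pi\in\Pi$ satisfies $\E\sum_t\ip{a_t-\pi(\cA_t),\theta_t}\le\E[\Reg]$, and the left side is the regret studied by \citet{vanerven}.

\subsection{The Noisy Linear Game}

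The target of our reduction is played on one set $\cA$, with oracle $\Orc$ and benchmark $\cB$, for at most $T$ steps. Step $k$ runs as follows.
\begin{enumerate}
\item The environment announces a matrix $0\prec C_k\preceq Q^8I$.
\item Using fresh coins, the learner answers with a finitely supported distribution $p_k$ on $\cA$. Put $\bar a_k=\E_{p_k}[a]$ and $\rho_k=\E_{p_k}\|a\|_{C_k}$.
\item The environment announces a scale $\lambda_k\in[0,1]$ with $\lambda_k\rho_k\le1$.
\item The learner observes only the sum $v_k=\Theta_k+\xi_k+e_k$. The loss $\Theta_k$ satisfies $\|\Theta_k\|\le\lambda_kd$ and $|\ip{a,\Theta_k}|\le\lambda_k$ on $\cA$. The noise $\xi_k$ is $\lambda_k^2C_k$-sub-Gaussian given the history through item~3. It may be correlated with $\Theta_k$.
\end{enumerate}
We say that \emph{the residuals are small} if $\|e_k\|_{C_k^{-1}}\le\lambda_kQ^{-2}$ for all $k$.

\subsection{Results Overview}

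\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{ass}, there is an algorithm with running time $\poly(d,T,1/\delta)$ such that, for every $\cD$ and every adaptive adversary, $\Reg\le\tO(d\sqrt T)$ with probability at least $1-\delta$. It uses no simulator and no knowledge of $\cD$.
\end{theorem}

With $\delta=1/T$, the running time is $\poly(d,T)$ and $\E[\Reg]\le\tO(d\sqrt T)$.

\begin{corollary}[Packing problems]
Let the action sets be downward-closed subsets of $\{0,1\}^d$, each with a deterministic $\kappa$-approximation algorithm for maximizing nonnegative weights. Let the adversary choose rewards $r_t\in[0,1]^d$ with $\ip{a,r_t}\le1$ for all feasible $a$. Then, in time $\poly(d,T,1/\delta)$ and with probability at least $1-\delta$,
\[
\sum_t\ip{a_t,r_t}\ge\kappa\,\E_{\cA\sim\cD}\Big[\max_{u\in\cA}\sum_t\ip{u,r_t}\Big]-\tO(d\sqrt T).
\]
\end{corollary}
\begin{proof}
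Given $\phi$, run the approximation algorithm on $\phi^-=\max\{-\phi,0\}$ and delete the items with $\phi_i>0$. The result $a$ satisfies $\ip{a,\phi}\le-\kappa\ip{u,\phi^-}\le\ip{\kappa u,\phi}$ for all $u\in\cA$, so we may take $\cB(\cA)=\kappa\cA$. Divide the actions by $\sqrt d$, set $\theta_t=-\sqrt d\,r_t$, and apply Theorem~\ref{thm:main}.
\end{proof}

Theorem~\ref{thm:main} is the combination of the next two theorems.

\begin{definition}[$\alpha$-noise-robust learner]\label{def}
A learner for the noisy linear game is $\alpha$-noise-robust, $\alpha\ge1$, if the following holds for every input parameter $\eta\in(0,1]$ and every environment. With probability at least $1-Q^{-3}$, if the residuals are small then
\begin{equation}\label{eq:robust}
\sup_{u\in\cB}\sum_k\ip{\bar a_k-u,\Theta_k}\le\alpha\Big(\frac d\eta+\eta\sum_k\lambda_k^2(1+\rho_k)^2\Big).
\end{equation}
\end{definition}

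\begin{theorem}\label{thm:reduction}
Given an $\alpha$-noise-robust learner $\alg$, Algorithm~\ref{alg:main} has $\Reg\le\tO(\alpha d\sqrt T)$ with probability at least $1-\delta$. In round $t$ it executes $O(T)$ steps of $\alg$, all on the set $\cA_t$.
\end{theorem}

\begin{theorem}\label{thm:learner}
Algorithm~\ref{alg:learner} is $O(\iota^6)$-noise-robust and runs in time $Q^{O(1)}$.
\end{theorem}

\section{Reduction from Linear Contextual Bandits to the Noisy Game}\label{sec:reduction}

\subsection{Time Scales and Virtual Learners}

Let $m=400\iota$ and $h=\lfloor\log_2\sqrt T\rfloor$. For $j\in[h]$ put $n_j=2^j$, and let \emph{level} $j$ cut time into consecutive blocks of $N_j=mn_j$ rounds. Every block that starts after round $2N_h$ carries a \emph{job}. Each level has four \emph{copies} of $\alg$, with parameter $\eta_j=n_j/\sqrt T$. The job of block $\tau$ is one step of copy $\tau\bmod4$.

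A \emph{seeded context} $X$ consists of a set $\cA\sim\cD$ and, independently for every job, coins for one step of $\alg$ and a uniform index $i(X)\in[n_j]$. For each $X$ and each copy we consider a virtual run of $\alg$ on $\cA$ with these coins. Its inputs are functions of $X$ and of stored data, so the run can be replayed when $X$ appears. We write $X_t$ for $\cA_t$ with a fresh seed, and $\E_X,\PP_X$ for averages over an independent seeded context with the stored data held fixed.

Fix the job of block $\tau$ at level $j$, and write $n=n_j$, $N=N_j$. If the matrix $C$ is announced in this step of the run on $X$, and the answer is $p$, define
\begin{equation}\label{eq:Gamma}
\rho=\E_p\|a\|_C,\qquad \mu=\frac1h\min\Big\{\rho^2,\frac1\rho\Big\},\qquad \Gamma(X,C)=\mu\,\E_p\Big[\frac{aa^\top}{1+\|a\|_C}\Big].
\end{equation}
The job has three phases, followed by its feedback.

\paragraph{Design (block $\tau-2$)}
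Let $X^{(1)},\dots,X^{(n)}$ be the first $n$ seeded contexts of this block, and set
\[
G_1=\beta I,\qquad G_{i+1}=G_i+\tfrac1m\Gamma(X^{(i)},G_i^{-1}),\qquad G=G_{n+1}.
\]
These are trial evaluations. The matrix actually announced in the run on $X$ is $C(X)=G_{i(X)}^{-1}$. It determines $p(X)$, $\bar a(X)$, $\rho(X)$, $\mu(X)$ and $\Gamma(X)$.

\paragraph{Play (block $\tau$)}
In round $t$ each level has one job in this phase, and a subscript $j$ refers to that job. Let $j^*(X)$ be the smallest $j$ with $\rho_j(X)\le1$, if there is one. Algorithm~\ref{alg:main} follows $p_j(X)$ with total probability
\[
w_{j,t}(X)=\mu_j(X)+\Big(1-\sum_{j'}\mu_{j'}(X)\Big)\one\{j=j^*(X)\},
\]
and records an observation $y_{j,t}$.

\paragraph{Estimation (block $\tau+1$)}
Split this block into $m$ batches of $n$ contexts. Starting from $M_0=0$, let
\[
S_r=G^{-1/2}\Big(\beta I+\frac1m\sum_{X'\in\text{batch }r}\Gamma(X')\Big)G^{-1/2},\qquad M_r=I+(I-S_r)M_{r-1}\quad(r\in[m]).
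\]
For every $t$ in block $\tau$, store $\widehat\theta_{j,t}=\frac nmG^{-1/2}M_mG^{-1/2}y_{j,t}$.

\paragraph{Feedback}
Set $\lambda(X)=1$ if $\rho(X)\le1$ and, in addition, either $j=1$ or one of the two level-$(j-1)$ jobs played inside block $\tau$ has $\rho_{j-1}(X)>1$. Otherwise set $\lambda(X)=\mu(X)$. Then $w_{j,t}(X)\le\lambda(X)$ throughout the block, and $\lambda(X)\rho(X)\le1$. Both lower-level designs are complete before block $\tau$ starts, so the function $\lambda(\cdot)$ is known by then. The run on $X$ receives $\lambda(X)$ and the vector $v(X)$ below, and its hidden loss is $\Theta(X)$:
\[
v(X)=\frac1N\sum_{t\in\text{block }\tau}w_{j,t}(X)\widehat\theta_{j,t},\qquad \Theta(X)=\frac1N\sum_{t\in\text{block }\tau}w_{j,t}(X)\theta_t.
\]

The feedback is available at the end of block $\tau+1$, just before the same copy begins its next design. The answer of a job on $X$ depends only on its own design and seed and on jobs whose play starts earlier. The definitions are therefore not circular, and the runs on $X_t$ can be replayed in that order. There are $O(T)$ jobs.

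\begin{algorithm2e}[t]
\caption{Linear Contextual Bandits at Several Time Scales}\label{alg:main}
\textbf{Input}: a learner $\alg$ for the noisy linear game.\\
\For{$t=1,\dots,T$}{
Form $X_t$ and replay the virtual runs on it.\\
Use $X_t$ in all jobs that are in their design or estimation phase.\\
\lIf{$t\le2N_h$}{play any action and go to the next round}
Choose at most one level to explore, level $j$ with probability $\mu_j(X_t)$.\\
\eIf{level $j$ is chosen}{
Play $a_t\sim p_j(X_t)$, observe $\ell_t$, and set $y_{j,t}=\ell_ta_t/(1+\|a_t\|_{C_j(X_t)})$.
}{
Play $a_t\sim p_{j^*(X_t)}(X_t)$, or any action if $j^*(X_t)$ does not exist.
}
Set $y_{j',t}=0$ for all levels $j'$ that were not explored.
}
\end{algorithm2e}

\subsection{Coverage and the Estimation Error}

The first lemma says that few contexts are poorly covered by a design built from $n$ samples. Put $\bar G=\beta I+\frac nm\E_X\Gamma(X)$.

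\begin{lemma}[Coverage]\label{lem:coverage}
For each job, except with negligible probability,
\[
\text{(a)}\quad\tfrac{19}{21}G\preceq\bar G\preceq\tfrac{21}{19}G,\qquad\qquad\text{(b)}\quad\E_X\min\{\rho(X)^4,1\}\le\tO(d/n).
\]
\end{lemma}

The second says that the feedback has the form required by the noisy game. Here it matters that the estimation block comes after the play block, so that the adversary cannot adapt the losses to it.

\begin{lemma}[Estimation error]\label{lem:estimation}
Fix a job and a seeded context $X$ independent of the interaction. Let $\cF$ be generated by $X$ and the history before the play block. Then $v(X)=\Theta(X)+\xi+e$, where $\xi$ is determined by $X$ and the history through the estimation block, $\xi$ is $\lambda(X)^2C(X)$-sub-Gaussian given $\cF$, and $\|e\|_{C(X)^{-1}}\le\lambda(X)Q^{-2}$ except with negligible probability.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reduction}.

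\subsection{Combining the Levels}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
For the analysis, continue past round $T$ with zero losses until every job whose play has begun by round $T$ is complete. Only these jobs enter the sums below. Let $X$ be an independent seeded context with action set $\cA$.

Each of the $4h$ virtual runs on $X$ is a noisy linear game. Indeed, $C(X)\preceq\beta^{-1}I$, and the bounds on $\Theta(X)$ follow from $w_{j,t}\le\lambda$. The coins of a step affect nothing that precedes its answer. The history of the game through item~3 is $\cF$-measurable, so Lemma~\ref{lem:estimation} gives the condition on the noise. Let $R_{j,c}(X)$ be the left side of \eqref{eq:robust} for copy $c$ of level $j$.

Write $\E_t$ for expectation given the past and $\theta_t$. Under it, $X_t$ has the same law as $X$. Hence, for $t>2N_h$ and all $\pi\in\Pi$ simultaneously,
\[
\E_t\ip{a_t,\theta_t}-\ip{\Psi(\pi),\theta_t}\le\sum_j\E_X\big[w_{j,t}(X)\ip{\bar a_j(X)-\pi(\cA),\theta_t}\big]+2\PP_X(\rho_h(X)>1).
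\]
Assume that Lemma~\ref{lem:coverage} holds for all jobs. The last terms then sum to $\tO(Td/n_h)=\tO(d\sqrt T)$. The first $2N_h$ rounds cost $\tO(\sqrt T)$. By Azuma's inequality, removing $\E_t$ costs $\tO(\sqrt T)$ except with negligible probability. Therefore
\begin{equation}\label{eq:sum}
\Reg\le\tO(d\sqrt T)+\sum_{j,c}N_j\,\E_XR_{j,c}(X).
\end{equation}

For one copy, \eqref{eq:robust} fails with probability at most $2Q^{-3}$ over the interaction and $X$ jointly, by Definition~\ref{def} and Lemma~\ref{lem:estimation}. By Markov's inequality, with probability at least $1-2Q^{-2}$ over the interaction, it fails on a set of $X$ of measure at most $1/Q$. Since $N_jR_{j,c}\le2T$, this set contributes at most $1$ to \eqref{eq:sum}.

By \eqref{eq:Gamma}, $\mu^2(1+\rho)^2\le4\min\{\rho^4,1\}$. For $j\ge2$, Lemma~\ref{lem:coverage}(b) at level $j-1$ shows that the first case in the definition of $\lambda(X)$ has probability $\tO(d/n_j)$. For $j=1$ this bound is trivial. In that case $\rho\le1$. So every job of level $j$ satisfies $\E_X[\lambda^2(1+\rho)^2]\le\tO(d/n_j)$. The level has at most $T/N_j$ jobs, and thus
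\[
N_j\,\E_XR_{j,c}\le1+\alpha\Big(\frac{N_jd}{\eta_j}+\eta_jT\cdot\tO\big(d/n_j\big)\Big)=\tO(\alpha d\sqrt T).
\]
Sum over the $4h$ copies. The total failure probability is $8hQ^{-2}$ plus a negligible term, which is less than $\delta$.
\end{proof}

\section{A Noise-Robust Learner from an Approximation Oracle}\label{sec:learner}

\subsection{A Base Learner with Local Norms}

We begin with a full-information learner. Its stability is measured by a matrix that is realized by playable actions, and this is what lets us compare it with the noise.

\begin{lemma}[Base learner]\label{lem:base}
There is a randomized algorithm $\base$ with running time $Q^{O(1)}$ and the following behavior. In step $k\le T$ it outputs $x_k\in\R^d$, $H_k\in\R^{d\times d}$, and a sampler of pairs $(g,a)$ with $g$ standard Gaussian and $a\in\cA$. It then receives a vector $f_k$, which must be \emph{admissible}: $\|f_k\|\le Q^{10}$ and $\|H_k^\top f_k\|\le1/(4\iota)$. With probability at least $1-Q^{-5}$,
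\begin{gather}
\big\|\E[a\bar g^\top]-[x_k,H_k]\big\|_F\le\epsilon\quad\text{in every step},\label{eq:realize}\\
\sup_{u\in\cB}\sum_k\ip{x_k-u,f_k}\le O(d\iota)+4\iota^2\sum_k\|H_k^\top f_k\|^2.\label{eq:base}
\end{gather}
\end{lemma}

The construction is in Appendix~\ref{app:base}. It maintains a lower bound on the benchmark's loss under a Gaussian perturbation of the cumulative loss vector. A new loss is absorbed by spending some of the perturbation's variance, and oracle calls replenish that variance.

\subsection{The Design and the Bonus}

The learner's loss depends only on the mean of its distribution, so it can spread the distribution around $x_k$ at no cost. Algorithm~\ref{alg:learner} increases $\E_p\|a\|_{C_k}$ by Frank--Wolfe steps, with a penalty that keeps the mean near $x_k$. The gradient of the penalty defines an affine function $b$. When the steps stop, $b(a)\ge\|a\|_{C_k}$ for the actions that our tests find, and we use $b$ as the bonus.

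The tests depend on a matrix $\Sigma_{k-1}\succeq I$ that accumulates past noise covariances. For $l$ in the grid $\cL=\{2^{-i}:0\le i\le\lceil5\log_2Q\rceil\}$, define
\[
D(l)=l^2C_k,\qquad \Sigma(l)=\Sigma_{k-1}+D(l),\qquad \omega(l)^2=\tr\big(\Sigma(l)^{-1}D(l)\big),\qquad \cN_l=\cN\big(0,D(l)\Sigma(l)^{-1}D(l)\big).
\]
Then $\E_{z\sim\cN_l}\|z\|^2_{C_k^{-1}}=l^2\omega(l)^2$. The function $\omega$ is increasing, satisfies $\omega(2l)\le2\omega(l)$, and is at most $1$ at the smallest grid point. For a vector $\nu$, the \emph{test distributions} on $\cA$ are:
\begin{enumerate}
\item[(T1)] the action drawn by the sampler of $\base$;
\item[(T2)] the $2d$ point masses at $\Orc(\nu\pm c)$, where $c$ is a column of $C_k^{1/2}$;
\item[(T3)] for each $l\in\cL$, the action $\Orc\big(\nu-z/(\iota l\omega(l))\big)$ with $z\sim\cN_l$.
\end{enumerate}

\begin{algorithm2e}[t]
\caption{Noise-Robust Learner}\label{alg:learner}
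\textbf{Input}: $\eta\in(0,1]$. Set $\Sigma_0=I$.\\
\For{$k=1,2,\dots$}{
Receive $C_k$. Obtain $x_k$, $H_k$ and a sampler from $\base$. Let $p$ be any point mass on $\cA$.\\
\Repeat{no sample violates the test}{
Set $\bar a=\E_p[a]$, $\rho=\E_p\|a\|_{C_k}$, $\nu=(\bar a-x_k)/\beta$ and $b(u)=1+\rho+\ip{\nu,u-\bar a}$.\\
Draw $\lceil\iota/\epsilon\rceil$ fresh actions from each test distribution and test $\|a\|_{C_k}\le b(a)$.\\
If some sample $a$ violates the test, set $p\leftarrow(1-\beta/4)p+(\beta/4)\delta_a$.
}
Answer $p_k=p$, and keep $\nu_k=\nu$, $b_k=b$. Receive $\lambda_k$ and $v_k$.\\
Let $\hl_k$ be the smallest element of $\cL$ that is at least $\lambda_k$.\\
\If{$\omega(\hl_k)>1$}{
\emph{Skip}: replace $v_k$ by $0$, and $\hl_k$ by the largest $l\in\cL$ with $\omega(l)\le1$.
}
Set $\omega_k=\omega(\hl_k)$, $D_k=D(\hl_k)$, $\Sigma_k=\Sigma(\hl_k)$ and $\sigma_k=\hl_k(2\iota^2\omega_k+1/Q)$.\\
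Send $f_k=\eta\iota^{-5}(v_k-\sigma_k\nu_k)$ to $\base$ if it is admissible, and $0$ otherwise.
}
\end{algorithm2e}

If a loop exceeds the polynomial bound proved for it, which happens only on a failure event, the algorithm answers arbitrarily from then on.

\begin{lemma}[Bonus]\label{lem:bonus}
Suppose \eqref{eq:realize} holds in step $k$, and drop the index $k$. The inner loop stops after $Q^{O(1)}$ passes. Except with negligible probability, its output satisfies:
\begin{enumerate}
\item[(a)] $b(x)\le1+\rho$ and $\|\bar a-x\|\le2Q^{-2}$;
\item[(b)] each of $\|x\|_C$, $\|C^{1/2}H\|_F$ and $\|H^\top\nu\|$ is at most $3\iota(1+\rho)$;
\item[(c)] $\|u\|_C\le\sqrt d\,b(u)$ for all $u\in\cB$;
\item[(d)] for each $l\in\cL$, with probability at least $1-2\epsilon$ over $z\sim\cN_l$, all $u\in\cB$ satisfy $\ip{u,z}\le\iota l\omega(l)\,b(u)$.
\end{enumerate}
\end{lemma}

Part (c) loses a factor $\sqrt d$, and we use it only for the residuals. The noise is handled through part (d). Whether a step is skipped is decided before its noise is drawn, so from now on we put $\xi_k=0$ in skipped steps. Then $\xi_k$ is conditionally $D_k$-sub-Gaussian in every step.

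\begin{lemma}[Uniform noise bound]\label{lem:uniform}
With probability at least $1-Q^{-5}$, if Lemma~\ref{lem:bonus}(c) and (d) hold in all steps, then
\[
\sum_k\ip{u,\xi_k}\le1+\iota^2\sqrt d+2\iota^2\sum_k\hl_k\omega_k\,b_k(u)\qquad\text{for all }u\in\cB.
\]
\end{lemma}

The proofs are in Appendices~\ref{app:bonus} and~\ref{app:uniform}.

\subsection{The Regret of the Learner}

\begin{proof}[Proof of Theorem~\ref{thm:learner}]
The running time follows from Lemmas~\ref{lem:base} and~\ref{lem:bonus}. Assume that the residuals are small and that the conclusions of Lemmas~\ref{lem:base}--\ref{lem:uniform} hold. We exclude two further events of negligible probability below, so the total failure probability is at most $Q^{-3}$.

Since $\hl_k\le2\lambda_k+Q^{-5}$ and $\rho_k\le Q^4$,
\[
\hl_k(1+\rho_k)\le4,\qquad \mathcal V:=\sum_k\hl_k^2(1+\rho_k)^2\le1+8\sum_k\lambda_k^2(1+\rho_k)^2.
\]
Concavity of $\log\det$ gives $\sum_k\omega_k^2\le d\log(1+TQ^8)=O(d\iota)$. A skipped step has $\omega_k>1/2$, so there are $O(d\iota)$ such steps, and each costs at most $2$. Having paid this, put $\Theta_k=e_k=0$ in skipped steps. In the other steps $\lambda_k\le\hl_k$. By Lemma~\ref{lem:bonus}(a), replacing $\bar a_k$ by $x_k$ costs at most $2dTQ^{-2}\le1$ in total. For $u\in\cB$ we have $\ip{x_k-u,\nu_k}=b_k(x_k)-b_k(u)$, and therefore
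\begin{align*}
\sum_k\ip{x_k-u,\Theta_k}={}&\underbrace{\sum_k\ip{x_k-u,v_k-\sigma_k\nu_k}}_{\textbf{Base}}
+\underbrace{\sum_k\big(\ip{u,\xi_k+e_k}-\sigma_kb_k(u)\big)}_{\textbf{Comparator}}\\
&+\underbrace{\sum_k\big(\sigma_kb_k(x_k)-\ip{x_k,\xi_k+e_k}\big)}_{\textbf{Learner}}.
\end{align*}

\paragraph{The Base term}
By \eqref{eq:realize} and Bessel's inequality, $\|H_k^\top\Theta_k\|\le2\hl_k$. Apply the sub-Gaussian tail bound to each coordinate of $H_k^\top\xi_k$ and of $\xi_k$. Except with negligible probability, this gives $\|H_k^\top\xi_k\|\le\iota\hl_k\|C_k^{1/2}H_k\|_F$ and $\|\xi_k\|\le\iota\sqrt dQ^4$ for all $k$. Also $\|H_k^\top e_k\|\le\hl_kQ^{-2}\|C_k^{1/2}H_k\|_F$. With Lemma~\ref{lem:bonus}(b) and $\omega_k\le1$ we get
\[
\|H_k^\top(v_k-\sigma_k\nu_k)\|\le10\iota^3\hl_k(1+\rho_k)\le40\iota^3.
\]
Since $\|e_k\|\le Q^2$ and $\|\nu_k\|\le3Q^8$, every $f_k$ is admissible. Dividing \eqref{eq:base} by $\eta\iota^{-5}$ yields $\textbf{Base}\le O(\iota^6)(d/\eta+\eta\mathcal V)$.

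\paragraph{The Comparator term}
By Lemma~\ref{lem:bonus}(c), $\ip{u,e_k}\le\hl_kb_k(u)/Q$. Lemma~\ref{lem:uniform} and the choice of $\sigma_k$ give $\textbf{Comparator}\le1+\iota^2\sqrt d$.

\paragraph{The Learner term}
By Lemma~\ref{lem:bonus}(a) and the AM--GM inequality,
\[
\sum_k\sigma_kb_k(x_k)\le\iota^2\Big(\frac1\eta\sum_k\omega_k^2+\eta\mathcal V\Big)+1.
\]
The exponential supermartingale for sub-Gaussian increments shows that, except with probability $e^{-\iota}$,
\[
-\sum_k\ip{x_k,\xi_k}\le\frac\iota\eta+\frac\eta2\sum_k\hl_k^2\|x_k\|_{C_k}^2\le\frac\iota\eta+5\iota^2\eta\mathcal V.
\]
Finally, $\sum_k|\ip{x_k,e_k}|\le12\iota TQ^{-2}\le1$.

None of the excluded events depends on $u$. Adding the three bounds proves \eqref{eq:robust} with $\alpha=O(\iota^6)$.
\end{proof}

\section{Conclusion and Open Questions}

The rate $\tO(d\sqrt T)$ is attainable in polynomial time and with high probability when the context distribution is unknown, the adversary is adaptive, and optimization is only approximate.

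Several questions remain. Can the same guarantee scale with $\sqrt{dT\log K}$, or with the loss of the best policy? Our bound does neither. Can the running time be brought down to a practical polynomial, with logarithmic dependence on $1/\delta$? Finally, Assumption~\ref{ass} requires queries of both signs. This costs nothing for packing problems, but our theorem does not cover general minimization oracles that accept only nonnegative costs.

\appendix

\section{Comparison with \citet{vanerven}}\label{app:comparison}

Their reduction runs one linear bandit on an average of past action sets. Uniform convergence over exact linear classifier policies bounds the resulting misspecification by roughly $\sqrt{d\log K/T}$, and their bandit algorithm pays $dT$ times this amount. The convergence statement concerns a loss vector that is independent of the sample. It also uses the combinatorial dimension of exact minimizers, whereas an approximation oracle can induce an arbitrarily rich family of policies. We evaluate each policy on contexts drawn after it was fixed, so no complexity bound is needed, and the sampling error becomes centered noise. Past oracles need not be kept either.

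Continuous exponential weights over an outer approximation of the action set can work with inexact oracles \citep{hazan,liu26}. These methods certify the mean, or $2d$ points near it. The covariance of those points is about $d$ times smaller than that of the weights, which costs a factor $\sqrt d$ in the regret bound. Lemma~\ref{lem:base} avoids this loss by certifying the whole matrix $H_k$.

\section{Omitted Details in Section~\ref{sec:reduction}}\label{app:reduction}

\subsection{Matrix Concentration}

The following is a version of the inequality with dynamic upper bounds of \citet{zhang}. We include the proof.

\begin{lemma}\label{lem:matrix}
Let $0\prec W_1\preceq\dots\preceq W_n$ be predictable $d\times d$ matrices. Let $0\preceq A_i\preceq W_i$ be adapted, with conditional means $Y_i$. Except with probability $2(n+1)de^{-\iota}$,
\[
\pm\sum_i(A_i-Y_i)\preceq\tfrac1{20}\sum_iY_i+20\iota W_n.
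\]
\end{lemma}
\begin{proof}
Fix $s\in\{\pm1/20\}$. Put $Z_i=\sum_{i'\le i}\big(s(A_{i'}-Y_{i'})-s^2Y_{i'}\big)$ and $\varphi_i=\tr\exp(W_i^{-1/2}Z_iW_i^{-1/2})$, with $\varphi_0=d$. A random matrix $0\preceq A\preceq I$ satisfies $\log\E e^{sA}\preceq(s+s^2)\E A$. Lieb's theorem gives $\E\tr\exp(Z+A')\le\tr\exp(Z+\log\E e^{A'})$ for fixed symmetric $Z$ and random symmetric $A'$ \citep[Corollary~3.3]{tropp}. Hence
\[
\E_{i-1}\varphi_i\le\tr\exp(W_i^{-1/2}Z_{i-1}W_i^{-1/2})\le\varphi_{i-1}+d.
\]
For the last step, $W_i^{-1/2}W_{i-1}^{1/2}$ is a contraction. By Ostrowski's theorem, congruence by a contraction multiplies each ordered eigenvalue by a factor in $[0,1]$, and this increases its exponential by at most $1$. So $\E\varphi_n\le(n+1)d$. By Markov's inequality, $Z_n\preceq\iota W_n$ except with probability $(n+1)de^{-\iota}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coverage}}

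The function $y^2/(1+y)$ is convex and at most $y$ on $[0,\infty)$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:trace}
\frac1{2h}\min\{\rho^4,1\}\le\frac{\mu\rho^2}{1+\rho}\le\tr\big(C\,\Gamma(X,C)\big)\le\mu\rho\le1.
\end{equation}
In particular $\Gamma(X,C)\preceq C^{-1}$.

Apply Lemma~\ref{lem:matrix} with $A_i=G_{i+1}-G_i$ and $W_i=G_i/m$. The function $\Gamma(\cdot,G_i^{-1})$ is determined before $X^{(i)}$ arrives, and it does not involve this job's index $i(X)$. Hence $\sum_iY_i=\frac nm\E_X\Gamma(X)=\bar G-\beta I$. Since $m=400\iota$, we obtain $\pm(G-\bar G)\preceq(G+\bar G)/20$, which is (a).

Let $t_i=\tr\big(G_i^{-1}\Gamma(X^{(i)},G_i^{-1})\big)\in[0,1]$. Then $\log\det G_{i+1}-\log\det G_i\ge\log(1+t_i/m)\ge t_i/(2m)$. As $G\preceq QI$, this gives $\sum_it_i\le2md\log(Q/\beta)$. By Lemma~\ref{lem:matrix} in dimension one, the conditional means of the $t_i$ also sum to $\tO(d)$, except with negligible probability. Their sum is $n\,\E_X\tr(C(X)\Gamma(X))$, so (b) follows from \eqref{eq:trace}. \qed

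\subsection{Proof of Lemma~\ref{lem:estimation}}

Condition on $\cF$, and drop $X$ and the level from the notation. The number $\lambda$ is then fixed. If Lemma~\ref{lem:coverage}(a) fails, or if $\lambda=0$, take $\xi=0$. Otherwise, define
\[
S=G^{-1/2}\bar GG^{-1/2},\qquad \tilde y_t=G^{-1/2}y_t,\qquad P_r=(I-S_m)\cdots(I-S_{r+1}),\qquad M=M_m=\sum_{r=1}^mP_r,
\]
with $P_m=I$. The matrices $S_r$ are i.i.d.\ with mean $S$, and they are independent of the play block. The weights $w_t$ are predictable. Algorithm~\ref{alg:main} gives
\[
\|\tilde y_t\|\le1,\qquad \E_ty_t=\tfrac mn(\bar G-\beta I)\theta_t,\qquad \sum_t\E_t[\tilde y_t\tilde y_t^\top]\preceq m^2S\preceq2m^2I.
\]

\paragraph{Decomposition}
The recursion for $M_r$ implies $M_rS-I=(I-S_r)(M_{r-1}S-I)+S-S_r$. Hence $MS-I=-P_0+\sum_{r\ge1}P_r(S-S_r)$. Put
\[
\zeta_0=\frac1{m^2}\sum_tw_t(\tilde y_t-\E_t\tilde y_t),\qquad \zeta_r=(S-S_r)G^{1/2}\Theta,\qquad U=M\zeta_0+\sum_{r=1}^mP_r\zeta_r.
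\]
Using $N=mn$, we find
\begin{equation}\label{eq:decomp}
G^{1/2}(v-\Theta)=U-P_0G^{1/2}\Theta-\beta MG^{-1/2}\Theta.
\end{equation}
Here $\E U=0$, because $\zeta_0$ is independent of $M$, and $S_r$ is independent of $(P_r,\Theta)$.

\paragraph{A good event}
Let $\cE_0=\{\sum_t\tilde y_t\tilde y_t^\top\preceq3m^2I\}$, let $\cE_r=\{\|I-S_r\|\le1/2\}$ for $r\in[m]$, and let $\cE$ be their intersection. Lemma~\ref{lem:matrix} shows that $\PP(\cE^c)$ is negligible: use $W_i=I$ for $\cE_0$, and $W_i=G/m$ together with Lemma~\ref{lem:coverage}(a) for $\cE_r$. On $\cE$ we have $\|P_r\|\le2^{r-m}$ and $\|M\|\le2$.

\paragraph{Exponential moments}
For real $y$, $e^{y-y^2/2}\le1+y+y^2/2$. So bounded adapted scalars $Y_i$ satisfy
\begin{equation}\label{eq:selfnorm}
\E\exp\sum_i\Big(Y_i-\E_{i-1}Y_i-\tfrac12Y_i^2-\tfrac12\E_{i-1}Y_i^2\Big)\le1.
\end{equation}
With $Y_t=w_t\ip{z,\tilde y_t}/m^2$, this yields
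\[
\E\big[e^{\ip{z,\zeta_0}}\one_{\cE_0}\big]\le\exp\Big(\frac{5\lambda^2\|z\|^2}{2m^2}\Big)\le\exp\Big(\frac{2\lambda^2\|z\|^2}m\Big).
\]
For $r\ge1$, condition on the play block and take the variables $-z^\top G^{-1/2}\Gamma(X')\Theta/m$ over $X'$ in batch $r$. We have $\Theta^\top\Gamma(X')\Theta\le\lambda^2$. By Cauchy--Schwarz, their squares sum to at most $\lambda^2z^\top S_rz/m$, and their expected squares to at most $\lambda^2z^\top Sz/m$. So \eqref{eq:selfnorm} gives the same bound for $\E[e^{\ip{z,\zeta_r}}\one_{\cE_r}\mid\text{play block}]$.

Now apply H\"older's inequality to the terms of $U$, with weight $1/2$ for $M\zeta_0$ and weight $2^{r-m-2}$ for $P_r\zeta_r$. The weights sum to less than one. For the first term, condition on $M$. For term $r$, condition on $P_r$ and the play block. On $\cE$ the test vectors $2M^\top z$ and $2^{m+2-r}P_r^\top z$ have norm at most $4\|z\|$. Therefore
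\[
\E\big[e^{\ip{z,U}}\one_\cE\big]\le\exp(32\lambda^2\|z\|^2/m).
\]
It follows that $\PP(|\ip{z,U}|\one_\cE>s)\le2\exp(-ms^2/(128\lambda^2))$ for unit $z$. By the equivalence of sub-Gaussian tail and moment bounds \citep[Proposition~2.5.2 and Lemma~2.6.8]{vershynin}, the centered vector $U\one_\cE-\E[U\one_\cE]$ is $O(\lambda^2/m)I$-sub-Gaussian, and hence $\lambda^2I$-sub-Gaussian. Define
\[
\xi=G^{-1/2}\big(U\one_\cE-\E[U\one_\cE]\big).
\]
As $G^{-1}\preceq C$, this vector is $\lambda^2C$-sub-Gaussian.

\paragraph{The residual}
Always $\|I-S_r\|\le n+2$, so $\E\|I-S_r\|^2\le1/2$. By independence, $\E\|P_r\|^2\le1$. Moreover $\|\zeta_r\|\le2\lambda N$ for all $r\ge0$. Thus $(\E\|U\|^2)^{1/2}\le4mN\lambda$, and $\|\E[U\one_\cE]\|=\|\E[U\one_{\cE^c}]\|$ is $\lambda$ times a negligible quantity. On $\cE$, equation \eqref{eq:decomp} and $\|\Theta\|\le\lambda d$ give
\[
\|e\|_{C^{-1}}\le\|e\|_G\le\|\E[U\one_\cE]\|+2^{-m}\sqrt Q\,\lambda d+2\sqrt\beta\,\lambda d\le\lambda Q^{-2}.
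\]
This proves the lemma. \qed

\section{Omitted Details in Section~\ref{sec:learner}}

\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}

\paragraph{The state}
The algorithm keeps a vector $L$, an invertible matrix $R$ and a function $V:\R^d\to\R$, with the invariant
\begin{equation}\label{eq:invariant}
V(z)\le\ip{u,L+Rz}\qquad\text{for all }z\in\R^d,\ u\in\cB.
\end{equation}
Initially $L=0$, $R=I$ and $V(z)=-\|z\|$. Define
\[
\Phi=\E V(g)+\log|\det R|,\qquad x=R^{-\top}\E[V(g)g],\qquad H=-R^{-\top},\qquad J=[x,H].
\]

\paragraph{Absorbing a vector}
Let $s$ be a standard Gaussian scalar, let $\chi(s)$ be $s/\iota$ clipped to $[-1,1]$, and let $q=\PP(|s|\le\iota)\ge1/2$. Then $\E\chi(s)=0$, and integration by parts gives $\E[s\chi(s)]=q/\iota$. For $f$ with $\|R^{-1}f\|\le1/(4\iota)$, put $y=(\iota/q)R^{-1}f$ and $P=(I-yy^\top)^{1/2}$. Note that $\|y\|\le1/2$. The operation $\textsc{Shift}(f)$ is
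\[
L'=L+f,\qquad R'=RP,\qquad V'(z)=\E_s\big[(1+\chi(s))\,V(Pz+sy)\big].
\]
It preserves \eqref{eq:invariant}, because $1+\chi\ge0$ has mean one and $\E[(1+\chi(s))s]\,Ry=f$.

The vector $g'=Pg+sy$ is standard Gaussian, and $\E[s\mid g']=\ip{y,g'}$. Consequently
\[
\E V'(g)-\E V(g)=\E[\chi(s)V(g')],\qquad \E\big[(q/\iota)s\,V(g')\big]=\ip{x,f}.
\]
The function $qs/\iota$ is the $L^2$ projection of $\chi$ onto the span of $s$. So $\|\chi-qs/\iota\|_{L^2}\le\|\chi-s/\iota\|_{L^2}\le e^{-\iota}$, and
\begin{equation}\label{eq:shift}
\E V'(g)\ge\E V(g)+\ip{x,f}-e^{-\iota}\|V(g)\|_{L^2},\qquad \log\det P\ge-\|y\|^2\ge-4\iota^2\|H^\top f\|^2.
\end{equation}

\paragraph{Improving the state}
For $Z=[z_0,Z_1]\in\R^{d\times(d+1)}$ with $\|Z\|_F=1$, let $\Lambda(Z)=\E[\Orc(Z\bar g)\bar g^\top]$. Bessel's inequality gives $\|\Lambda(Z)\|_F\le1$. Put $\gamma=\epsilon^2$. The operation $\textsc{Improve}(Z)$ first performs $\textsc{Shift}(-\gamma z_0)$. It then adds $\gamma z_0$ to $L$, adds $\gamma Z_1$ to $R$, and adds $\gamma\ip{\Orc(z_0+Z_1z),z_0+Z_1z}$ to $V(z)$. By Assumption~\ref{ass}, the invariant is preserved. The vector $L$ is unchanged overall.

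Suppose $\|R^{-1}\|\le4$. The new matrix is $R(P+\gamma R^{-1}Z_1)$, where $P-I$ has rank at most one and norm $O(\iota^2\gamma^2)$. We have $\log|\det(I+A)|\ge\tr A-\|A\|_F^2$ for $\|A\|_F\le1/2$, and $\tr(R^{-1}Z_1)=-\ip{H,Z_1}$. With \eqref{eq:shift}, the potential therefore increases by at least
\begin{equation}\label{eq:gain}
\gamma\ip{\Lambda(Z)-J,Z}-O(\iota^2\gamma^2)-e^{-\iota}\|V(g)\|_{L^2}.
\end{equation}

\paragraph{Evaluation}
Allow at most $Q^{110}$ improvements in total; we show below that this cap is not reached. The function $V$ is stored as the list of operations performed. To estimate $V(z)$ without bias, go through the list backwards. At an added term, call the oracle. At a shift, draw $s$ with density $1+\chi$ relative to the Gaussian law, and replace $z$ by $Pz+sy$. Each replacement increases $\|z\|$ by at most $|s|$, so for Gaussian $z$ the estimate has $L^2$ norm $Q^{O(1)}$.

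Hence the terms $e^{-\iota}\|V(g)\|_{L^2}$ are negligible, and $\|J\|_F\le Q^{O(1)}$ while $\|R^{-1}\|\le4$. By Chebyshev's inequality, $Q^{O(1)}$ samples give estimates $\widehat J=[\widehat x,H]$ and $\widehat\Lambda(Z)$ with Frobenius error at most $\epsilon/16$. With probability at least $1-Q^{-5}$, all of the $Q^{O(1)}$ estimates used below have this accuracy. Assume that they do.

\paragraph{One step}
Repeat the following until a sampler is output.
\begin{enumerate}
\item If the smallest singular value of $R$ is below $1/2$, with left and right singular vectors $r_1,r_2$, perform $\textsc{Improve}([0,r_1r_2^\top])$ and start again.
\item Set $E_0=0$, $\Delta=\|\widehat J\|_F+2$ and $n_0=\lceil16\Delta^2/\epsilon^2\rceil$. For $i=1,\dots,n_0$, let $Z^{(i)}=E_{i-1}/\|E_{i-1}\|_F$, or any matrix of Frobenius norm one if $E_{i-1}=0$. If $\ip{\widehat\Lambda(Z^{(i)})-\widehat J,Z^{(i)}}>\epsilon/4$, perform $\textsc{Improve}(Z^{(i)})$ and return to item~1. Otherwise set $E_i=E_{i-1}+\widehat\Lambda(Z^{(i)})-\widehat J$.
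\item Output $[x_k,H_k]=\widehat J$. The sampler draws $g$ and an independent uniform $i\in[n_0]$, and returns $a=\Orc(Z^{(i)}\bar g)$.
\end{enumerate}
When $f_k$ arrives, perform $\textsc{Shift}(f_k)$.

\paragraph{Analysis}
Item~1 raises one singular value of $R$ and leaves the others unchanged. Every other operation starts with all singular values at least $1/2$, and ends with all of them at least $\sqrt3/4-\gamma$. So $\|R^{-1}\|\le4$ throughout.

In item~1, $\ip{\Lambda(Z)-J,Z}\ge-1+2$. For an improvement in item~2, this quantity is at least $\epsilon/8$. By \eqref{eq:gain}, every improvement raises $\Phi$ by at least $\epsilon^3/10$.

If item~2 runs to its end, then $\|E_i\|_F^2\le(\|E_{i-1}\|_F+\epsilon/4)^2+\Delta^2$. By induction, $\|E_i\|_F\le i\epsilon/4+\Delta\sqrt i$. Thus $\|E_{n_0}\|_F/n_0\le\epsilon/2$, which implies \eqref{eq:realize}. In particular $\|x_k\|\le2$.

Consider any moment at which $n_1$ improvements have been made, and sum over the completed steps. Then $L=\sum_kf_k$ and $\|R\|\le1+n_1$, so \eqref{eq:invariant} gives $\Phi\le\ip{u,L}+d\log(1+n_1)$ for all $u\in\cB$. Initially $\Phi\ge-\sqrt d$. Replacing $x$ by $x_k$ in \eqref{eq:shift} costs at most $\epsilon Q^{10}$ per step. Hence
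\[
\frac{n_1\epsilon^3}{10}+\sum_k\ip{x_k-u,f_k}\le1+\sqrt d+d\log(1+n_1)+4\iota^2\sum_k\|H_k^\top f_k\|^2.
\]
The sum on the left is at least $-3TQ^{10}$, and the last term on the right is at most $T/4$. The inequality is therefore false for $n_1=Q^{110}$, so the cap is never reached. The same inequality now gives \eqref{eq:base}. \qed

\subsection{Proof of Lemma~\ref{lem:bonus}}\label{app:bonus}

We have $\|x\|\le2$, $\rho\le Q^4$ and $\|\nu\|\le3Q^8$, so $|b|\le Q^9$ on the unit ball. The objective $\rho-\|\bar a-x\|^2/(2\beta)$ lies in $[-5Q^8,Q^4]$. Moving mass $\beta/4$ to a violating action $a$ changes it by
\[
\frac\beta4\big(\|a\|_C-\rho-\ip{\nu,a-\bar a}\big)-\frac\beta{32}\|a-\bar a\|^2\ge\frac\beta8.
\]
This bounds the number of passes. If some test distribution has violation probability above $\epsilon$, the pass is accepted with probability at most $e^{-\iota}$. So we may assume that at termination every test distribution has violation probability at most $\epsilon$.

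\emph{(a)} By definition, $b(x)=1+\rho-\|\bar a-x\|^2/\beta$. Let $(g,a)$ come from the sampler. By \eqref{eq:realize}, $|\E b(a)-b(x)|\le3Q^8\epsilon$. By (T1), $0\le\|a\|_C\le b(a)$ except with probability $\epsilon$. Hence
\begin{equation}\label{eq:L1}
\max\{\E\|a\|_C,\ \E|b(a)|\}\le b(x)+1\le2+\rho.
\end{equation}
In particular $b(x)\ge-1$, so $\|\bar a-x\|^2\le\beta(2+\rho)\le4Q^{-4}$.

\emph{(b)} The bound on $\|x\|_C$ follows from \eqref{eq:realize} and \eqref{eq:L1}. For a matrix $A$ with $\|A\|_F=1$ and a unit vector $y$, \eqref{eq:gauss} gives, up to negligible terms,
\begin{align*}
\ip{C^{1/2}\E[ag^\top],A}&=\E\ip{C^{1/2}a,Ag}\le\iota\,\E\|a\|_C,\\
\ip{\E[ga^\top]\nu,y}&=\E[b(a)\ip{g,y}]\le\iota\,\E|b(a)|.
\end{align*}
Replacing $\E[ag^\top]$ by $H$ changes each left side by at most $3Q^8\epsilon$. Now use \eqref{eq:L1}.

\emph{(c) and (d)} Suppose that $\|y\|_{C^{-1}}\le1$ and that $a=\Orc(\nu-y)$ passes the test. The function $b(\cdot)-\ip{\cdot,y}$ is affine with gradient $\nu-y$. By Assumption~\ref{ass}, every $u\in\cB$ satisfies
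\[
b(u)-\ip{u,y}\ge b(a)-\ip{a,y}\ge b(a)-\|a\|_C\ge0.
\]
Applied to (T2), this bounds each coordinate of $C^{1/2}u$ by $b(u)$ in absolute value, which gives (c). For (T3), the vector $y=z/(\iota l\omega(l))$ has $\|y\|_{C^{-1}}\le1$ except with probability $e^{-\iota}\le\epsilon$, by \eqref{eq:gauss}. This gives (d). \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}

We use Talagrand's comparison inequality in its tail form \citep[Theorems~8.5.5 and~8.6.1]{vershynin}. There is an absolute constant $c_1$ such that, if $\xi$ is $D$-sub-Gaussian, $z\sim\cN(0,D)$, and $\mathcal U$ is a bounded set containing $0$, then for all $s\ge0$,
\begin{equation}\label{eq:talagrand}
\PP\Big(\sup_{u\in\mathcal U}\ip{u,\xi}>c_1(1+s)\,\E\sup_{u\in\mathcal U}\ip{u,z}\Big)\le2e^{-s^2}.
\end{equation}
(The usual diameter term is at most a constant times the Gaussian width.) The next lemma is a weak form of the convex domination theorem of \citet{vanhandel}, which has no logarithmic loss. We derive it directly from \eqref{eq:talagrand}.

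\begin{lemma}\label{lem:convex}
Let $0\prec D\preceq Q^8I$, let $\xi$ be $D$-sub-Gaussian, and let $z\sim\cN(0,D)$. For every convex $1$-Lipschitz function $F$, we have $\E F(\xi)\le\E F(\iota z)$ up to a negligible term.
\end{lemma}
\begin{proof}
Both vectors are centered. After subtracting a supporting affine function at $0$, we may assume that $F\ge0$, $F(0)=0$ and $F$ is $2$-Lipschitz. Its conjugate $F^*$ is then nonnegative, vanishes at $0$, and has bounded domain. Let $w=\E F(\iota z)$. If $w=0$, then $F=0$ and there is nothing to prove. Otherwise put $\mathcal U=\{u:F^*(u)\le w\}$.

Since $\ip{u,\iota z}\le F^*(u)+F(\iota z)$, we have $\E\sup_{\mathcal U}\ip{u,z}\le2w/\iota$. By \eqref{eq:talagrand} with $s=\sqrt\iota$, $\sup_{\mathcal U}\ip{u,\xi}\le w$ except with probability $2e^{-\iota}$. Assume this bound. For $u$ with $w<F^*(u)<\infty$, convexity gives $wu/F^*(u)\in\mathcal U$, and so $\ip{u,\xi}\le F^*(u)$. Therefore $F(\xi)=\sup_u(\ip{u,\xi}-F^*(u))\le w$. The exceptional event contributes at most $2(2e^{-\iota}\tr D)^{1/2}$ to the expectation.
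\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Stop the game just before the first step in which Lemma~\ref{lem:bonus}(c) or (d) fails. This is decided before the noise of that step is drawn. Put $s_k=2\iota^2\hl_k\omega_k$ and $W_k=\sum_{i\le k}\xi_i$, and define
\[
F_k(y)=\Big(\sup_{u\in\cB}\Big[\ip{u,y}-\sum_{i\le k}s_ib_i(u)\Big]-\iota^2\sqrt d\Big)_+,\qquad
\psi_k(y)=\Big(\sup_{u\in\cB}\big[\ip{u,y}-s_kb_k(u)\big]\Big)_+.
\]
These functions are convex, $1$-Lipschitz, and determined before $\xi_k$. They satisfy $F_k(y+y')\le F_{k-1}(y)+\psi_k(y')$. Consider the potential
\[
\Omega_k=\E_gF_k\big(W_k+\iota\Sigma_k^{1/2}g\big).
\]
By \eqref{eq:gauss}, $\Omega_0$ is negligible. Condition on the history before $\xi_k$, and apply Lemma~\ref{lem:convex} to $\Omega_k$ as a function of $\xi_k$. Up to a negligible term,
\begin{equation}\label{eq:omega}
\E[\Omega_k\mid\text{history}]\le\E_gF_k\big(W_{k-1}+\iota(\Sigma_{k-1}+2D_k)^{1/2}g\big).
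\end{equation}

We split the Gaussian on the right into two dependent parts. Write $\Sigma_{k-1}=AA^\top$ and $D_k=A\diag(q_i)A^\top$, and put
\[
Y=Ag,\qquad z=A\diag\Big(\frac{q_i}{\sqrt{1+q_i}}\Big)g.
\]
Then $Y\sim\cN(0,\Sigma_{k-1})$, and $z$ has covariance $D_k\Sigma_k^{-1}D_k$. So $z$ has exactly the law $\cN_{\hl_k}$ of a probe. Since $\sqrt{1+2q}\le1+2q/\sqrt{1+q}$ for $q\ge0$, the covariance of $Y+2z$ is at least $\Sigma_{k-1}+2D_k$. The Gaussian mean of a convex function increases with the covariance. Hence the right side of \eqref{eq:omega} is at most
\[
\E_gF_k(W_{k-1}+\iota Y+2\iota z)\le\Omega_{k-1}+\E_g\psi_k(2\iota z).
\]

By Lemma~\ref{lem:bonus}(d), $\psi_k(2\iota z)=0$ except with probability $2\epsilon$. By (c), $b_k\ge0$ on $\cB$, so always $\psi_k(2\iota z)\le2\iota\|z\|$. Cauchy--Schwarz gives $\E_g\psi_k(2\iota z)\le2\iota(2\epsilon dQ^8)^{1/2}$. Summing over at most $T$ steps, the final potential has expectation at most $Q^{-5}$. By Jensen's inequality, $F_k(W_k)\le\Omega_k$. Markov's inequality now shows that the final value of $F_k(W_k)$ exceeds $1$ with probability at most $Q^{-5}$, which is the claim.
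\end{proof}

\end{document}
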